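# A Short Proof for Extremes of Sums and Maxima with a Random Number of Dominating Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovich (2021) considered weighted sums and maxima over random-length rows of an array in which a bounded random number of stationary columns share the least tail index $k_1$. Her main theorem states that they have tail index $k_1$ and no extremal index. Taken literally, the statement has counterexamples. We give a short self-contained proof of a corrected form. If rows are non-empty and long rows are uniformly rare, then under any dependence the tails lie between two regularly varying functions of index $-k_1$. Suppose also that the dominating columns are independent given their number and enter every row. Then the tails are regularly varying, and there is no extremal index if some column that dominates only with probability less than one has a positive extremal index and a non-negligible tail.

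## 1. Introduction

Sums and maxima of a random number of heavy-tailed terms arise, among other places, in the ranking of nodes of a network [6, 11].

Take an array $\{Y_{n,i}:n,i\ge1\}$ of non-negative random variables, integer-valued row lengths $N_n$ and weights $z_i>0$. In [8, 10] the weights are bounded, and the $i$th column is strictly stationary with extremal index $\theta_i$ and tail
$$P\{Y_{n,i}>x\}=\ell_i(x)x^{-k_i},\tag{1}$$
where $k_i>0$ and $\ell_i$ is slowly varying. Throughout, $V_n$ stands for either of
$$Y_n^*(z,N_n)=\max_{i\le N_n}z_iY_{n,i},\qquad Y_n(z,N_n)=\sum_{i\le N_n}z_iY_{n,i},\tag{2}$$
and $M_n=\max(V_1,\dots,V_n)$.

**Definition 1.** A sequence $\{V_n\}$ has extremal index $\theta\in[0,1]$ if for every $\tau>0$ there are levels $u_n(\tau)$ with
$$n\bar F(u_n(\tau))\to\tau,\qquad P\{M_n\le u_n(\tau)\}\to e^{-\theta\tau}.\tag{3}$$
Unless stated otherwise, $\bar F(x)=P\{V_1>x\}$.

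For stationary sequences this is Leadbetter's definition [7]. For non-stationary ones, [8] normalizes by $nP\{V_n>u_n\}\to\tau$. That convention is treated in Proposition 1.

Suppose that $k_1=\dots=k_d<k:=\inf_{i>d}k_i$, and call the first $d$ columns *dominating*. The other columns are required in [8] to satisfy, for all $A>1$ and $\delta>0$,
$$\ell_i(x)\le Ax^\delta\quad\text{for } x>x_0(A,\delta),\ i>d.\tag{4}$$
The lengths have tails $P\{N_n>x\}=x^{-\alpha}\tilde\ell_n(x)$, where the slowly varying $\tilde\ell_n$ obey the same uniform bound, and
$$P\{N_n>l_n\}=o(1/n),\qquad l_n=[n^\chi],\qquad 0<\chi<\chi_0=\frac{k-k_1}{k_1(k+1)}.\tag{5}$$

Rows of fixed length were studied by Goldaeva [5]. Markovich and Rodionov [10] treated $d=1$ and obtained the tail index $k_1$ and the extremal index $\theta_1$. The main theorem of [8] concerns random $d$.

**Statement A** ([8, Theorem 4]). *Under the above conditions, let $d$ be a bounded random variable independent of the array. Then both sequences (2) have tail index $k_1$, and neither has an extremal index.*

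Statement A cannot be proved as printed. Four points need attention.

1. The law of the array determines $d$, so literal independence makes $d$ constant. The proof in [8] conditions on $d$, and we take this conditional model as the meaning.
2. Rows must be non-empty, as is assumed in [8, Section 3]. For a statement about a fixed row, (5) alone is also too weak (Examples 3 and 4).
3. Under arbitrary dependence the tail need not be regularly varying (Example 2). "Tail index $k_1$" then means a two-sided bound, which is what [8] derives. The distinction is noted in [9].
4. The extremal index can exist. This happens for $d\equiv1$ by [10], and for dependent columns it can happen with any law of $d$ (Example 1). The later paper [9] does not repeat this part of the statement.

Our aim is a short proof of the statement corrected at these points. No result of [8, 9, 10] is used.

Several ingredients are not new. Cutting rows at length $n^\chi$, comparing sums with maxima by a union bound, and conditioning on $d$ come from [8, 9, 10]. Lemma 2 is the classical single-large-term argument [4, Section VIII.8], [2, Lemma 2.1]. Lemma 3 is a standard monotonicity argument; compare [3, 7].

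The simplification comes from three changes. One moment inequality removes the light columns and the random length together. One limit regime serves for both indices. Non-existence is read off a two-sided bound, so the limit law of $M_n$ need not be found.

Section 2 contains the results and counterexamples, Section 3 the network form, and Section 4 a comparison with the earlier arguments. The proofs are in Section 5.

## 2. Revision of Statement A

Let $d\ge1$ be a bounded integer-valued random variable, possibly constant. Let $m$ and $D$ be the least and greatest values that it takes with positive probability. We assume the following.

**(H1)** Given $d$, each column $j\le d$ is strictly stationary with tail $\ell_j(x)x^{-k_1}$ and extremal index $\theta_j$. The slowly varying function $\ell_j$ and the number $\theta_j$ do not depend on the value of $d$.

**(H2)** For some $q>k_1$,
$$K:=\sup_{n,i}E\big[(z_iY_{n,i})^q\,\mathbf 1\{i>d\}\big]<\infty .$$

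**(H3)** All $N_n\ge1$, and
$$\max_{t\le n}P\{N_t>n^\chi\}=o(1/n)\quad\text{for some}\quad 0<\chi<\frac{q-k_1}{k_1\max(q,1)}.$$

**Remark 1.** For bounded weights, (1) and (4) give (H2) for every $q\in(k_1,k)$. Taking $q$ near $k$ admits every $\chi<(k-k_1)/(k_1\max(k,1))$, a wider range than in (5). The light columns need not be stationary or regularly varying.

The estimate in (H3) is the same as that in (5) when the $N_n$ are identically distributed. It is trivial for the deterministic lengths $\max(l_n,D)$. It also follows from the length assumptions of [8], unless $\tilde\ell_n(l_n)$ decays at a polynomial rate. Indeed, outside that case (5) forces $\alpha\chi\ge1$, and the uniform bound on $\tilde\ell_n$ gives $\sup_tP\{N_t>n^{\chi'}\}=o(1/n)$ for $\chi<\chi'<\chi_0$. Proposition 1 covers the exceptional case.

Put $M_n^{(j)}=\max_{t\le n}Y_{t,j}$ and $T_j(x)=P\{z_jY_{1,j}>x\mid d\ge j\}$, and define
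$$T=\sum_{j\le D}T_j,\qquad \Lambda=\sum_{j\le m}\theta_jT_j,\qquad B_n=\max_{j\le m}z_jM_n^{(j)}.$$
Limits involving $n$ and $x$ are taken along arbitrary sequences of pairs $(n,x)$ such that
$$x\to\infty,\qquad nT(x)=O(1).\tag{6}$$
This includes fixed $n$, which gives the tail index, and $n$ of order $1/T(x)$, which gives the extremal index.

We start with constant $d$, so that $m=d=D$.

**Theorem 1.** *Assume (H1)–(H3). Let $d$ be constant, let all $N_n\ge d$, and let the dominating columns be independent. Then*
$$P\{V_n>x\}\sim T(x),\qquad P\{M_n\le x\}=e^{-n\Lambda(x)}+o(1).\tag{7}$$
*The extremal index of $\{V_n\}$ exists if and only if the limit*
$$\theta(z)=\lim_{x\to\infty}\frac{\sum_{j\le d}\theta_jz_j^{k_1}\ell_j(x)}{\sum_{j\le d}z_j^{k_1}\ell_j(x)}\tag{8}$$
*exists, and it then equals $\theta(z)$.*

For $d=1$ this is the conclusion of [10]. If $\ell_j\sim\ell_1$, which the calculation in [8] uses tacitly, (8) is the formula of [8, Theorem 3(1)]; see also [5]. Independence from the light columns is not needed. A ratio criterion of the same kind for stationary sequences is [3, Theorem 2.7].

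The next theorem is the corrected Statement A.

**Theorem 2.** *Assume (H1)–(H3).*

1. *Under any dependence among the columns and the lengths,*
$$T_1(x)\le P\{V_n>x\}=O(T(x)).\tag{9}$$
*In particular, $P\{V_n>x\}=x^{-k_1+o(1)}$ for each $n$. If the dominating columns are independent given $d$ and all $N_n\ge d$, then the tail is regularly varying:*
$$P\{V_n>x\}\sim G(x):=\sum_{j\le D}P\{d\ge j\}T_j(x).\tag{10}$$

2. *Let the first $m$ columns be independent given $d$, and let all $N_n\ge m$. (Both conditions are automatic if $m=1$.) If $\{V_n\}$ has an extremal index, then*
$$P\{B_n\le x<M_n\}\to0.\tag{11}$$

3. *Let the dominating columns be independent given $d$, let all $N_n\ge d$, and suppose that*
$$\limsup_{x\to\infty}\theta_jT_j(x)/T(x)>0\quad\text{for some } m<j\le D.\tag{12}$$
*Then $\{V_n\}$ has no extremal index. Instead of $N_n\ge d$, it suffices that each $N_n$ is at least $m$ and independent of $(d,\{Y_{t,i}\})$, with $\inf_nP\{N_n\ge D\}>0$.*

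For $m=1$, (11) resembles condition (A4) of [9], which is proposed there as a sufficient condition. In the setting where [8] carries out its calculation, item 3 is exact.

**Corollary 1.** *Assume (H1)–(H3). Let the dominating columns be independent given $d$, let all $N_n\ge d$, and let $\ell_j\sim\ell_1$ for $j\le D$. Then the extremal index fails to exist if and only if $\theta_j>0$ for some $m<j\le D$.*

The estimates of [8] concern row $n$ at the $n$th level. In that form no uniformity in (5) is needed.

**Proposition 1.** *Assume (H1)–(H3), but with the estimate in (H3) weakened to $P\{N_n>n^\chi\}=o(1/n)$. Then item 1 of Theorem 2 holds along those sequences (6) for which $nT(x)$ is bounded away from zero. Item 3, with $N_n\ge d$, holds for the extremal index normalized by $nP\{V_n>u_n\}\to\tau$.*

The following examples show why the corrections are needed. Unless specified otherwise, the ingredients below are independent:

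- $z_i=1$, and each dominating column is i.i.d. with tail $1/x$, $x\ge1$;
- the other entries are i.i.d. with tail $x^{-2}$, $x\ge1$;
- the $N_n\ge D$ are i.i.d. and regularly varying with tail index $5$.

Thus $k_1=1$ and $\theta_j=1$, and (5) holds with $\chi=1/4<\chi_0=1/3$.

**Example 1.** Let $\xi_1,\xi_2,\dots$ be i.i.d. with tail $1/x$, and put $Y_{n,j}=\xi_{n+j}$ for $j\le d$. Given $d$, the entries of one row are independent. Lemma 2 below, applied given $d$, yields
$$P\{V_n>x\}\sim\frac{Ed}{x},\qquad P\{M_n\le x\}=E(1-1/x)^{n+d-1}+o(1)=e^{-n/x}+o(1).$$
So both sequences (2) are stationary with extremal index $1/Ed$, whatever the law of $d$.

For $d\equiv2$ we also have $P\{M_n^{(2)}\le x<M_n^{(1)}\}\le1/x$. The hypothesis of [8, Theorem 3(2)] therefore holds, yet the index is $1/2$ rather than $\theta_2=1$. For this reason Theorem 1 has no counterpart of that assertion.

**Example 2.** Let $d=2$ and let $U_n$ be i.i.d. uniform on $(0,1)$. Obtain $U_n'$ by reflecting $U_n$ about the midpoint of the interval $(2^{-r-1},2^{-r})$ that contains it. Put $Y_{n,1}=1/U_n$ and $Y_{n,2}=1/U_n'$. Their maximum avoids all intervals $(2^r,\frac43 2^r)$. By Lemma 1, the tail of $Y_n^*(z,N_n)$ is $2^{-r}(1+o(1))$ both at $2^r$ and at $\frac54 2^r$. Hence it is not regularly varying with index $-1$.

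**Example 3.** Let $d=1$ and reset $N_n$ to $0$ whenever $Y_{n,1}>2$. Then $EV_n^{3/2}<\infty$, so the tail index is not $1$.

Next let $d$ take the values $1$ and $2$, and instead reset $N_n$ to $1$ whenever $Y_{n,2}>2$. The second column then enters $V_n$ only through $Y_{n,2}\mathbf 1\{Y_{n,2}\le2\}$. Theorem 1 with one dominating column gives extremal index $1$. So item 3 of Theorem 2 needs a condition on the lengths.

**Example 4.** Let $d=1$, $N_n\ge1$ and $P\{N_n>x\}=2^{-n}[x]^{-1/2}$ for $x\ge1$. The length assumptions of [8] hold. But $Y_n(z,N_n)\ge N_n$, so no fixed row sum has tail index $1$.

## 3. Application to Random Networks

In [8] a column represents a community, a row lists the contributions of the followers of a root node, and $N_n$ is the in-degree of that node. With a damping factor $c\in(0,1)$ and personalization values $Q_n\ge0$, the PageRank and the Max-Linear Model of the $n$th root are
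$$c\sum_{j\le N_n}Y_{n,j}+Q_n,\qquad \max\Big(c\max_{j\le N_n}Y_{n,j},\,Q_n\Big).\tag{13}$$

**Corollary 2.** *Let $z_j=c$ and $\sup_nEQ_n^q<\infty$, with $q$ as in (H2). Under their respective hypotheses, Theorems 1 and 2 hold for both sequences (13). The $Q_n$ may depend on the other variables in any way.*

For instance, a fixed number of independent dominating communities with equivalent tails, each represented in every row, gives the extremal index $(\theta_1+\dots+\theta_d)/d$. The corollary describes one step of the recursion with given inputs. It makes no claim about the fixed point.

## 4. Conclusions and discussion

The closest earlier proofs are those of [8] and [9]. Both are written as modifications of the proof in [10], and they import its Lemma 1 and several of its estimates. They first treat rows of length $l_n$, sharing the threshold among the columns by means of an auxiliary sequence. In [9], random lengths are then handled by separate truncations for the tail index and for the extremal index.

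Here Lemma 1 and the regime (6) replace these steps, and the range of $\chi$ becomes wider. The only outside input is three basic facts on regular variation, listed at the start of Section 5.

Non-existence has a simple cause. With probability $P\{d=m\}$ only $m$ columns dominate, so further columns can lower $P\{M_n\le x\}$ by at most a constant factor. They cannot change its exponential rate in $n$. If an extremal index exists, they must therefore have no effect at all.

This argument allows any dependence of the further columns. When $m\ge2$ and the first $m$ columns are themselves dependent, we assert only the tail bound (9). Example 1 shows that the non-existence claim is false in that generality.

## 5. Proofs

The function $T$ is non-increasing and regularly varying with index $-k_1$. We use the following facts [1, Chapter 1]:

- $T(ax)/T(x)\to a^{-k_1}$ for $a>0$;
- $T(x)=x^{-k_1+o(1)}$;
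- for each $\tau>0$ there are $u_n\to\infty$ with $nT(u_n)\to\tau$.

The same facts hold for $G$.

Write $X_{t,i}=z_iY_{t,i}$ and $R_t=\sum_{d<i\le N_t}X_{t,i}$. Sums and maxima are treated together, since we use only
$$\max_{j\le N_t}X_{t,j}\le V_t\le X_{t,1}+\dots+X_{t,d}+R_t.\tag{14}$$

### 5.1. Three lemmas

**Lemma 1.** *For every $\varepsilon>0$, $\ \max_{t\le n}P\{R_t>\varepsilon x\}=o(T(x))$.*

*Proof.* The left side increases with $n$, so we may take $n=\lceil s/T(x)\rceil$ with a constant $s>0$. If $N_t\le n^\chi$, then $R_t\le\sum_{i\le n^\chi}X_{t,i}\mathbf 1\{i>d\}$. The $q$th moment of this sum is at most $Kn^{\chi\max(q,1)}$, by Minkowski's inequality if $q\ge1$ and by subadditivity of $y^q$ if $q<1$. Markov's inequality gives
$$P\{R_t>\varepsilon x\}\le P\{N_t>n^\chi\}+Kn^{\chi\max(q,1)}(\varepsilon x)^{-q}.\tag{15}$$
The first term is $o(1/n)=o(T(x))$, uniformly in $t\le n$. The second is $O(x^{k_1\chi\max(q,1)-q+o(1)})$, and $k_1\chi\max(q,1)-q<-k_1$ by (H3). ∎

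**Lemma 2.** *Let $d$ be constant, let all $N_t\ge d$, and let $X_{t,1},\dots,X_{t,d}$ be pairwise independent for each $t$. Then $P\{V_n>x\}\sim T(x)$ and $P\{M_n\le x\}=P\{B_n\le x\}+o(1)$.*

*Proof.* Put $H_t=\max_{j\le d}X_{t,j}\le V_t$ and fix $0<\varepsilon<1/d$. Suppose that $R_t\le\varepsilon x$ and that at most one of $X_{t,1},\dots,X_{t,d}$ exceeds $\varepsilon x$. Then $V_t\le H_t+d\varepsilon x$. In this case $H_t\le x<V_t$ forces some $X_{t,j}$, $j\le d$, into $((1-d\varepsilon)x,x]$. Hence
$$P\{H_t\le x<V_t\}\le P\{R_t>\varepsilon x\}+T(\varepsilon x)^2+T((1-d\varepsilon)x)-T(x).$$
By Lemma 1, the right side divided by $T(x)$ tends to $(1-d\varepsilon)^{-k_1}-1$, uniformly in $t\le n$. Letting $\varepsilon\downarrow0$ gives
$$\max_{t\le n}P\{H_t\le x<V_t\}=o(T(x)).\tag{16}$$
The first claim follows, since $T(x)-T(x)^2\le P\{H_n>x\}\le T(x)$ by Bonferroni's inequalities. For the second, $B_n=\max_{t\le n}H_t\le M_n$, and summing (16) over the rows gives $P\{B_n\le x<M_n\}=o(nT(x))=o(1)$. ∎

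**Lemma 3.** *If a sequence with partial maxima $M_n$ satisfies (3) for all $\tau>0$, then*
$$P\{M_n\le x\}=e^{-\theta n\bar F(x)}+o(1)$$
*whenever $x\to\infty$ and $n\bar F(x)$ is bounded.*

*Proof.* Passing to subsequences, assume that $n\bar F(x)\to\tau\ge0$ and that $n$ is constant or tends to infinity. For constant $n$ both sides tend to $1$. Otherwise take $0<\tau'<\tau<\tau''$. Since $\bar F$ is monotone, eventually $u_n(\tau'')<x<u_n(\tau')$. So all limit points of $P\{M_n\le x\}$ lie in $[e^{-\theta\tau''},e^{-\theta\tau'}]$. Now let $\tau',\tau''\to\tau$. If $\tau=0$, only $\tau''$ is needed. ∎

### 5.2. Proof of Theorem 1

Apply Lemma 3 to each weighted dominating column. By independence,
$$P\{B_n\le x\}=\prod_{j\le m}P\{z_jM_n^{(j)}\le x\}=e^{-n\Lambda(x)}+o(1).\tag{17}$$
Together with Lemma 2 this proves (7). In particular $\bar F\sim T$.

If $\Lambda/T\to\theta$, then levels with $nT(u_n)\to\tau$ satisfy (3). Conversely, suppose that the extremal index $\theta$ exists. Then Lemma 3 and (7), with $n=\lceil1/T(x)\rceil$, give $e^{-\Lambda(x)/T(x)}\to e^{-\theta}$. Finally, $T_j(x)\sim z_j^{k_1}\ell_j(x)x^{-k_1}$, so $\Lambda/T$ differs from the ratio in (8) by $o(1)$. ∎

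### 5.3. Proof of Theorem 2

Conditions (H1)–(H3) remain valid given $d=r$, for each possible value $r$. The function $T$ is then replaced by $T_1+\dots+T_r\le T$, so (6) is preserved.

**Tail index.** The lower bound in (9) holds because $V_n\ge X_{n,1}$. By (14) and Lemma 1,
$$P\{V_n>x\}\le T\Big(\frac{x}{D+1}\Big)+P\Big\{R_n>\frac{x}{D+1}\Big\}=O(T(x)).$$
Averaging the first relation in (7) over $d$ gives (10).

**A necessary condition for the extremal index.** Under the hypotheses of item 2, we have $B_n\le M_n$, and (17) holds given any value of $d$. Moreover, Theorem 1 applies given $d=m$. With $p=P\{d=m\}>0$, it follows that
$$p\,e^{-n\Lambda(x)}-o(1)\le P\{M_n\le x\}\le e^{-n\Lambda(x)}+o(1).\tag{18}$$

Suppose that the extremal index $\theta$ exists. Since $\bar F=O(T)$ by (9), Lemma 3 shows that the middle term is $e^{-\theta n\bar F(x)}+o(1)$. Take $n=\lceil s/T(x)\rceil$ with a constant $s>0$. The exponents are bounded, so we may take logarithms in (18):
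$$\limsup_{x\to\infty}\frac{|\theta\bar F(x)-\Lambda(x)|}{T(x)}\le\frac{\log(1/p)}{s}.$$
As $s$ is arbitrary, $\theta\bar F-\Lambda=o(T)$. Therefore, along any sequence (6),
$$P\{B_n\le x<M_n\}=e^{-n\Lambda(x)}-e^{-\theta n\bar F(x)}+o(1)\to0.$$

**Non-existence of the extremal index.** Take $j$ as in (12) and $n=\lceil1/T(x)\rceil$. By conditional independence and Lemma 3, the event $A=\{d=D,\ B_n\le x<z_jM_n^{(j)}\}$ has probability
$$P\{d=D\}\,e^{-n\Lambda(x)}\big(1-e^{-n\theta_jT_j(x)}\big)+o(1).$$
By (12), this does not tend to zero. If all $N_t\ge d$, then $A$ implies $B_n\le x<M_n$. So (11) fails, and there is no extremal index.

Under the alternative hypothesis, partition $A$ according to the first row $t$ with $X_{t,j}>x$, and intersect each part with the independent event $\{N_t\ge D\}$. This gives
$$P\{B_n\le x<M_n\}\ge P(A)\inf_tP\{N_t\ge D\},$$
and (11) fails again. ∎

### 5.4. Proofs of Corollaries 1 and 2

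In Corollary 1 each ratio $T_j/T$ has a positive limit. So (12) holds exactly when $\theta_j>0$ for some $m<j\le D$. If there is no such $j$, averaging (7) over $d$ gives $P\{M_n\le x\}=e^{-n\Lambda(x)}+o(1)$. By (10), the extremal index then exists and equals $\lim\Lambda/G$.

For Corollary 2, the sequences (13) satisfy (14) with $R_t+Q_t$ in place of $R_t$. Lemma 1 still holds, because $\sup_tP\{Q_t>\varepsilon x\}=O(x^{-q})=o(T(x))$. The rest of the proof is unchanged. ∎

### 5.5. Proof of Proposition 1

Fix $0<\delta<s$. Inequality (15) with $n=t$ gives $P\{R_t>\varepsilon x\}=o(T(x))$ uniformly over the rows with $\delta\le tT(x)\le s$. So the proofs of (9), (10) and (16) apply to these rows. This proves the first assertion.

Now assume the hypotheses of item 3 with $N_n\ge d$, and suppose that an index $\theta$ exists in the stated normalization. Choose $v_n$ with $nG(v_n)\to\tau$. Since $P\{d=D\}T\le G\le T$, the first assertion gives $nP\{V_n>v_n\}\to\tau$. The comparison of levels in the proof of Lemma 3 then gives $P\{M_n\le v_n\}\to e^{-\theta\tau}$. Thus (3) holds with $\bar F=G$.

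By Lemma 3, the probability that $V_t>x$ for some $t<\delta/T(x)$ is at most $\delta+o(1)$. Applying (16), given $d=m$, to the remaining rows $t\le n$ yields
$$P\{B_n\le x<M_n\mid d=m\}\le\delta/p+o(1).$$
As $\delta$ is arbitrary, (18) holds. The rest of Section 5.3 applies with $\bar F=G$ and gives a contradiction. ∎

## References

[1] Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

[2] Davis, R. A., Resnick, S. I. (1996). Limit theory for bilinear processes with heavy-tailed noise. *Ann. Appl. Probab.* 6, 1191–1210.

[3] Doukhan, P., Jakubowski, A., Lang, G. (2015). Phantom distribution functions for some stationary sequences. arXiv:1509.05449.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[5] Goldaeva, A. A. (2013). Indices of multivariate recurrent stochastic sequences. In *Modern Problems of Mathematics and Mechanics* VIII(3), Moscow State University, 42–51 (in Russian).

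[6] Jessen, A. H., Mikosch, T. (2006). Regularly varying functions. *Publ. Inst. Math. (Beograd) (N.S.)* 80, 171–192.

[7] Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. *Z. Wahrsch. Verw. Gebiete* 65, 291–306.

[8] Markovich, N. (2021). Extremes of sums and maxima with application to random networks. arXiv:2110.04120.

[9] Markovich, N. (2025). Weighted maxima and sums of non-stationary random-length sequences in heavy-tailed models. *J. Appl. Probab.* Our citations refer to the preprint arXiv:2209.08485.

[10] Markovich, N. M., Rodionov, I. V. (2020). Maxima and sums of non-stationary random length sequences. *Extremes* 23(3), 451–464.

[11] Volkovich, Y., Litvak, N. (2010). Asymptotic analysis for personalized web search. *Adv. Appl. Probab.* 42(2), 577–604.
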